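# Over-the-Air Federated Learning from Heterogeneous Data Matches Centralized Learning up to a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), users transmit simultaneously over a noisy multiple access channel (MAC). Existing guarantees for smooth strongly convex objectives, including that of the COBAAF algorithm of Gafni, Cohen and Eldar, decay as $1/R$ in the number of rounds $R$, with a coefficient that depends on the channel. We show that the channel costs only an additive number of rounds, independent of the target accuracy. We develop the Pipelined Air Aggregation Federated-learning (PAAF) algorithm. With $N$ users, $K$ stochastic gradients of variance $\sigma^2$ per user and round, and strong convexity $\mu$, its mean-squared error is at most $\sigma^2/(\mu^2NK(R-\tau))$, where the lag $\tau$ does not depend on $R$. The leading term, including its constant, is the minimax risk of a centralized learner. This holds at every signal-to-noise ratio (SNR), with heterogeneous data, and under fading. A converse for arbitrary protocols shows that the lag has the optimal order at low SNR, for a fixed condition number and large initial gradients. We also prove that the minimax excess losses of OTA and centralized learning have ratio tending to one.

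## I. Introduction

Training data is increasingly held by edge devices that cannot upload it. Federated learning lets such devices fit a common model by exchanging updates with a server [2]. Over wireless networks it meets two difficulties. The uplink is shared and power limited, and the users' objectives differ. OTA aggregation addresses the first by letting the channel add the updates [4], which also adds noise to them. Control variates address the second [3].

Gafni, Cohen and Eldar [1] combined these ideas with a Bayesian receiver in the COBAAF algorithm. For smooth strongly convex objectives whose stochastic gradients have second moment at most $M^2$, their Theorem 2 bounds the excess loss by an exponentially decaying term plus

$$
\tilde O\left(\frac{\sigma^2}{\mu KR}+\frac{dM^2\tilde\sigma}{\mu NPR}\right). \tag{1}
$$

Here $d$ is the dimension, $P$ is the transmit power, and $\tilde\sigma$ is the noise level after Bayesian estimation. Their Theorem 3 extends the bound to fading channels.

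Later analyses of analog aggregation also keep a channel term of order $1/R$ [5], [6]. Zhang and Mou [7] approach the order of the centralized rate, using a separate link for each user and an auxiliary error-free channel. Their bound has an unspecified constant and depends on the local gradients at the optimum. Over error-free links, Mangold et al. [8] proved a linear speedup for SCAFFOLD. For convex objectives, with one gradient estimate encoded per codeword, [9], [10] established a multiplicative slowdown due to the channel. To our knowledge, no earlier result identifies the leading constant of the minimax risk over a noisy MAC, or bounds the cost of the channel independently of the accuracy.

Our first contribution is the PAAF algorithm. It reaches mean-squared error $\varepsilon$ in

$$
\frac{\sigma^2}{\mu^2NK\varepsilon}+O(1)\quad\text{rounds as }\varepsilon\to0 .
$$

No protocol can improve the first term, even with perfect links. The excess loss of PAAF is $O(\sigma^2/(\mu NKR))$. Relative to (1), this removes the channel term and the logarithm, gains a factor $N$ in the sampling term, and needs bounded gradients only at the initial model.

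Our second contribution is a converse for the additive term. At low SNR $s$, heterogeneity forces every protocol to lose on the order of $s^{-1}\log(M/\sigma)$ rounds, and this loss is never recovered. Our third contribution concerns the excess loss, the criterion used in [1]. We show that its minimax value over the MAC is asymptotically equal to the centralized one.

The design uses several known ideas. Computing sums with structured codes goes back to Nazer and Gastpar [11] and was applied to learning in [10], [12]. Our code is a linear tree code in the spirit of Schulman [13] and of Sukhavasi and Hassibi [14]. Quantizing the difference from a stored state follows [15], [16]. Acceleration through averaging and optimism is due to [17], [18], and optimism was used against delay in [19]. Hiding latency behind mini-batches appears in [20]. The difficulty here is that discarded samples, quantization, decoding errors and delay must together cost a bounded number of rounds over an arbitrarily long run.

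Section II presents the model. Section III describes PAAF, its guarantees, the converse, and the extension to fading. Section IV concludes, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

## II. System Model and Problem Formulation

### A. Federated Learning Architecture

User $i\in\{1,\dots,N\}$ has an objective $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $F=\frac1N\sum_if_i$. We place the initial model at the origin and assume the following, with known positive parameters.

*AS1:* Each $f_i$ is $\beta$-smooth and $\mu$-strongly convex. We set $\kappa=\beta/\mu$.

*AS2:* An oracle call of user $i$ at $\theta$ uses fresh randomness and returns $g_i(\theta)$, with $\mathbb E g_i(\theta)=\nabla f_i(\theta)$ and $\mathbb E\|g_i(\theta)-\nabla f_i(\theta)\|^2\le\sigma^2$.

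*AS3:* $\|\nabla f_i(0)\|\le M$ for all $i$.

The assumptions of [1, Theorem 2] imply these. No similarity between the $f_i$ is required beyond AS1–AS3. Note that $\|\theta^*\|\le D\triangleq M/\mu$.

### B. Communication Channel Model

As in [1], the downlink is reliable and has unlimited rate. In round $r$ the server broadcasts a message. Each user then makes $K$ oracle calls and transmits $x_i^r\in\mathbb R^d$, subject to $\mathbb E\|x_i^r\|^2\le P$. The server receives

$$
y^r=\sum_{i=1}^Nx_i^r+w^r,\qquad w^r\sim\mathcal N(0,\sigma_w^2I_d),
$$

with independent noise across rounds. The SNR per user and coordinate is $s=P/(d\sigma_w^2)$. Fading is treated in Section III-C.

A *protocol* is any randomized rule for the broadcasts, queries, inputs and final estimate that meets the power constraint on every instance. Let $\mathcal E(R)$ and $\mathcal L(R)$ be the minimax values of $\mathbb E\|\hat\theta-\theta^*\|^2$ and $\mathbb EF(\hat\theta)-F(\theta^*)$, over $R$-round protocols and instances satisfying AS1–AS3.

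Let $\mathcal L_0(n)$ be the minimax excess loss of a single machine that makes $n$ sequential oracle calls to one function satisfying AS1–AS3.

## III. The Pipelined Air Aggregation Federated-learning (PAAF) Algorithm

### A. Algorithm Design

PAAF runs in stages. While the users collect the gradients of one stage, they transmit those of the previous stage, so communication does not interrupt sampling.

**Slots.** A *slot* is a block of $L$ rounds that works as follows. Each user fixes in advance a vector $b_i$ with $\mathbb E\|b_i\|^2\le d$. The server obtains

$$
\textstyle\sum_ib_i+z,\qquad z\sim\mathcal N(0,I_d/256), \tag{2}
$$

unless the slot is erased. Erasures are visible to the server and have a known probability $p\le1/(32N)$. All erasures and noises are independent of one another and of the other sources of randomness.

Without fading we take $L=\lceil256/s\rceil$ and $p=0$. Each user repeats $\sqrt{P/d}\,b_i$. The server averages, rescales, and adds Gaussian noise if needed to reach the variance in (2).

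**Schedule.** Set

$$
\nu=\frac{\sigma^2}{\mu^2NKL},\qquad T=\lceil44\sqrt\kappa\rceil,\qquad \ell_0=\lceil C_0\log(2\kappa)\rceil,
$$

where $C_0$ is a large absolute constant. In particular, $\ell_0\ge\max\{8,\,2+\log_2T\}$.

The stages are $k=k_0,\dots,J+1$. Stage $k$ has $n_k$ slots, a protection level $\ell_k$ and a weight $a_k$.

- For $k\le0$, let $\ell_k=\ell_0$, $n_k=32\ell_0$ and $a_k=32\ell_0(1-1/T)^{|k|}$.
- For $1\le k\le J$, let $\ell_k=\ell_0+\lceil\log_2\min\{k,J+1-k\}\rceil$ and $a_k=n_k\in[32\ell_k,\,32\ell_k+32]$.
- Stage $J+1$ has $32\ell_0$ slots and is used only for transmission.

The weights are defined for all integers $k\le J$. Put

$$
A_k=\sum_{j\le k}a_j,\quad B_k=\sum_{j\le k}a_jA_j,\quad \bar a_k=a_{k-1}+a_k,\quad \rho_k=4^{-\ell_k},\quad \delta_k^2=\frac{N\nu\rho_k}{d\,a_k}.
$$

The first stage $k_0$ is the largest integer $k\le-1$ with $A_kD^2\le\nu$. We choose $J$ and $n_1,\dots,n_J$ so that the stages fit into $\lfloor R/L\rfloor$ slots and leave at most $32\ell_0$ unused (Lemma 1).

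**Local updates.** In stage $k$, user $i$ averages its $KLn_k$ stochastic gradients at a common point $\theta_k$. With $\bar g_{i,k}$ denoting this average, it forms

$$
v_{i,k}=\theta_k-\bar g_{i,k}/\mu .
$$

It keeps a control variate, initialized to $c_{i,k_0-1}=0$. It rounds each coordinate of $(v_{i,k}-c_{i,k-1})/\delta_k$ to an adjacent integer, independently and without bias. The result $q_{i,k}\in\mathbb Z^d$ is its part of *message $k$*.

**Transmission.** Message $k$ is sent during stage $k+1$ in two copies, using separate slots and independent random coefficients.

1. Each copy uses $\ell_k$ *analog slots* with $b_i=\rho_kq_{i,k}$. The message is *lost* if all analog slots of either copy are erased. The server announces $\chi_k=0$ in that case and $\chi_k=1$ otherwise. Each user sets $c_{i,k}=c_{i,k-1}+\chi_k\delta_kq_{i,k}$.
2. Each copy uses $13\ell_k$ *parity slots*. For each such slot the server broadcasts fresh independent coefficients $\alpha_{k_0},\dots,\alpha_k$, uniform on $[0,1)$. User $i$ sends $\sum_{j=k_0}^k\alpha_j\chi_jq_{i,j}$, reduced modulo one to $[-\frac12,\frac12)^d$.

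This takes $28\ell_k\le n_{k+1}$ slots. The loss probability $p_k$ is known and satisfies $p_k\le2p^{\ell_k}\le\rho_k^2/N$.

**Aggregation.** Let $Q_j=\chi_j\sum_iq_{i,j}$. For each copy, the server keeps the first unerased analog observation $\rho_jQ_j+z$ of every message that was not lost. It also keeps all unerased parity observations, which equal $\sum_j\alpha_jQ_j+z$ modulo one.

After message $k$, the server decodes the whole sequence $Q_{k_0},\dots,Q_k$ from each copy separately. It uses maximum likelihood over all integer sequences that vanish on lost messages. Earlier decisions can therefore be revised.

Define the following linear functions of this sequence:

$$
v_k=\frac1N\sum_{j=k_0}^{k-1}\delta_jQ_j+\frac{\delta_kQ_k}{N(1-p_k)},\qquad W_k=\sum_{j=k_0}^ka_jv_j .
$$

Let $\hat v_k,\hat W_k$ be their values on the first copy's estimate after message $k$. Set $u_k=\theta_k=0$ for $k\le k_0+1$, and thereafter

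$$
u_k=\frac{\hat W_{k-2}+\bar a_k\hat v_{k-2}}{A_k},\qquad \theta_k=\frac{B_{k-1}\theta_{k-1}+a_kA_ku_k}{B_k}. \tag{3}
$$

The term $\bar a_k\hat v_{k-2}$ predicts the two messages that have not yet arrived. The second copy is used only for the final estimate $\hat W'_J$ of $W_J$. This makes the last decoding error uncorrelated with the trajectory.

**Algorithm 1: PAAF**

1. For $k=k_0,\dots,J$:
   - The server broadcasts $\theta_k$.
   - The users sample at $\theta_k$ while transmitting message $k-1$, if $k>k_0$.
   - The server decodes, and the users form message $k$.
2. The users transmit message $J$.
3. The server outputs $\hat\theta=\hat W'_J/A_J$ and $\bar\theta=\theta_J$.

### B. Theoretical Analysis

We first give a finite-sample bound.

**Theorem 1.** *Suppose AS1–AS3 hold. There is an absolute constant $C$ such that, with*

$$
\tau=CL\sqrt\kappa\,\log(2\kappa)\,\log\left(2+\frac{\kappa LNKM^2}{\sigma^2}\right),
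$$

*for every $R>\tau$ PAAF meets the power constraint and satisfies*

$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{\sigma^2}{\mu^2NK(R-\tau)},\qquad \mathbb EF(\bar\theta)-F(\theta^*)\le\frac{C\sigma^2}{\mu NK(R-\tau)} . \tag{4}
$$

The proof is in Appendix B. For $R\ge2\tau$ we have $1/(R-\tau)\le1/R+2\tau/R^2$. Thus the channel and the gradient size enter (4) only at order $R^{-2}$, whereas they enter (1) at order $R^{-1}$. The dependence on $M$ is also logarithmic rather than quadratic. The theorem gives no guarantee for $R\le\tau$, where (1) may still be informative.

The next result applies to all protocols, including those that use coding and feedback.

**Theorem 2.** *(a) For every $R$, and even with perfect links,*

$$
\mathcal E(R)\ge\frac{\sigma^2}{\mu^2NK(R+\tau_0)},\qquad \tau_0=\frac{\pi^2\sigma^2}{NKM^2}.
$$

*(b) Suppose $N\ge2$, $\kappa\ge2$ and $H\triangleq\lfloor M\sqrt K/(8\pi\sigma\sqrt N)\rfloor\ge32$. Then*

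$$
\mathcal E(R)\ge\frac{\sigma^2}{\mu^2NK(R-\tau_1)},\qquad \tau_1=\frac{\log(H/2)}{8\log(1+s)}-1,
$$

*for every $R\ge4(\tau_1+1)$.*

The proof is in Appendix C. Let $R^*(\varepsilon)$ be the least $R$ with $\mathcal E(R)\le\varepsilon$. Theorems 1 and 2(a) give, for every $\varepsilon>0$,

$$
-\tau_0\le R^*(\varepsilon)-\frac{\sigma^2}{\mu^2NK\varepsilon}\le\tau+1 .
$$

Part (b) determines the order of the additive term. Suppose $N\ge2$, $\kappa\ge2$, $s\le1$ and $M/\sigma\ge CNK/s$. Then for all sufficiently small $\varepsilon$,

$$
R^*(\varepsilon)=\frac{\sigma^2}{\mu^2NK\varepsilon}+\Theta\left(\frac1s\log\frac M\sigma\right), \tag{5}
$$

where the implied constants depend only on $\kappa$. In this regime, more users shorten the first term of (5) but not the second.

For the excess loss, the constant $C$ in (4) is not sharp. Using PAAF as a warm start, we can attain the optimal centralized constant, whatever its value.

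**Theorem 3.** *For fixed $d,N,K,\mu,\beta,\sigma,M$ and any $s>0$,*

$$
\lim_{R\to\infty}\frac{\mathcal L(R)}{\mathcal L_0(NKR)}=1 .
$$

The proof is in Appendix D. Channel noise, heterogeneity and parallel sampling together have no first-order cost, even against a learner that chooses all $NKR$ queries one at a time.

### C. Extension to Fading Channels

Now let the input of user $i$ be multiplied by a coefficient $\tilde h_i^r$ known to that user. As in [1], only users in $\mathcal S^r=\{i:|\tilde h_i^r|>h_{\min}\}$ transmit under our scheme, and the server knows this set. All users continue to sample and to hear the downlink.

*AS4:* The fading is i.i.d. over rounds, has a known law, and is independent of the other sources of randomness. Each user belongs to $\mathcal S^r$ with probability $S/N>0$.

This includes the uniformly random $S$-subsets of [1].

**Theorem 4.** *Under AS1–AS4, Theorems 1, 2(a) and 3 hold over the fading MAC, with a slot length*

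$$
L\lesssim\frac NS\left(\log(2N)+\frac1{s\,h_{\min}^2}\right).
$$

The proof is in Appendix E. Unlike in [1, Theorem 3], neither $S$ nor $h_{\min}$ affects the leading term. The speedup is linear in $N$ even if one user is heard per round.

## IV. Conclusions

In mean-squared error, strongly convex OTA FL needs only a constant number of rounds more than centralized learning. In excess loss, the two are asymptotically equivalent. The upper and lower bounds on the additive term in (5) differ by a factor $O(\sqrt\kappa\log(2\kappa))$, and we leave the exact dependence on $\kappa$ open. The results are information-theoretic: we have not optimized the absolute constants or the complexity of the decoder.

## Appendix A: Technical Lemmas

Until the last step of Appendix B, implied constants do not depend on $C_0$.

**Lemma 1 (schedule).** *The schedule exists if $\lfloor R/L\rfloor\ge32\ell_0(|k_0|+3)$. It satisfies*

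$$
\tfrac12\le\frac{a_k}{a_{k-1}}\le2,\qquad a_k\le\frac{2A_k}T,\qquad \tfrac12A_k^2\le B_k\le A_k^2, \tag{6}
$$

$$
\sum_{j\le k}\left(a_j\rho_j+\frac{\kappa a_j^3}{A_j^2}\right)\lesssim\min\{A_k,A_0\}. \tag{7}
$$

*Proof.* Take the largest $J$ for which the stages fit with $n_k=32\ell_k$. Replacing $J$ by $J+1$ adds at most $32(\ell_0+J)$ slots, so fewer than this many are left over. Adding at most 32 slots to each of the stages $1,\dots,J$ leaves at most $32\ell_0$.

The ratio bound in (6) is immediate. The bounds on $B_k$ follow from $\frac12(A_j^2-A_{j-1}^2)\le a_jA_j\le A_j^2-A_{j-1}^2$. For $j\le0$ we have $A_j=Ta_j$. For $j\ge1$,

$$
A_j\ge32\ell_0(T+j),\qquad a_j\le32\big(2\ell_0+\log_2(1+j/T)\big)\le64\ell_0(1+j/T). \tag{8}
$$

This proves (6).

By (6), each summand in (7) is at most $2a_j$. It remains to bound the sum over $j\ge1$ by a multiple of $A_0=32\ell_0T$. First,

$$
a_j\rho_j\lesssim3^{-\ell_j}\le\min\{j,J+1-j\}^{-\log_23},
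$$

which has a bounded sum. Second, (8) gives $a_j\lesssim\ell_0(1+j/T)^{1/4}$. Hence $\kappa a_j^3/A_j^2\lesssim\ell_0(1+j/T)^{-5/4}$, whose sum is $O(\ell_0T)$. ∎

**Lemma 2 (decoding).** *Let $E_j^{(k)}$ be the error in either copy's estimate of $Q_j$ after message $k$. It is a function only of that copy's noises and coefficients and of the erasure pattern. Given the erasure pattern, it has mean zero. Moreover,*

$$
\mathbb E\|E_j^{(k)}\|^2\le d\,(\rho_j\rho_{j+1}\cdots\rho_k)^2 .
$$

*Proof.* Fix a coordinate and condition on the analog erasures. By linearity, the likelihood of a candidate $Q+E$ depends on $E$, the noises, the coefficients and the erasures, but not on $Q$. It tends to zero as $\|E\|\to\infty$, and ties have probability zero. Negating all noises negates the maximizer, so the error is symmetric.

Fix $E\ne0$, with first nonzero entry $E_m$. The probability of deciding $Q+E$ is at most the expected square root of its likelihood ratio against $Q$. This expectation factors over the observations.

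The analog observation of message $l$ contributes $e^{-32\rho_l^2E_l^2}\le e^{-\rho_l^2E_l^2}$. In each parity slot of a message $l\ge m$, the shift $\sum_{j\le l}\alpha_jE_j$ is uniform modulo one, because $E_m$ is a nonzero integer. Let $\varphi$ be the $\mathcal N(0,1/256)$ density and $\varphi_\circ$ its wrapping onto $[0,1)$. The slot contributes at most

$$
p+\Big(\int_0^1\sqrt{\varphi_\circ}\Big)^2\le p+\Big(\int_{\mathbb R}\sqrt\varphi\Big)^2=p+\frac{\sqrt{8\pi}}{16}<\frac12 .
$$

The error $E$ therefore has probability at most $\prod_{l=m}^k2^{-13\ell_l}e^{-\rho_l^2E_l^2}$. For $\rho\le1/4$, comparison with integrals gives

$$
\sum_{n\in\mathbb Z}(1+n^2)e^{-\rho^2n^2}\le1+\frac{\sqrt\pi}\rho+\frac{\sqrt\pi}{2\rho^3}+\frac2{e\rho^2}\le\rho^{-4}.
$$

Since $\rho_l^{-4}=2^{8\ell_l}$, summing over $E$ bounds the second moment of entry $j$ by

$$
\sum_{m\le j}32^{-(\ell_m+\dots+\ell_k)}\le16^{-(\ell_j+\dots+\ell_k)}.
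$$

Summing over coordinates completes the proof. ∎

Define the decoding errors that the algorithm actually uses:

$$
e_k=\hat W_{k-2}-W_{k-2}+\bar a_k(\hat v_{k-2}-v_{k-2}),\qquad e'=\hat W_J'-W_J .
$$

**Lemma 3.** *We have $\mathbb E\|e_{k+2}\|^2\lesssim\nu a_k\rho_k$ and $\mathbb E\|e'\|^2\lesssim\nu a_J\rho_J$.*

*Proof.* The coefficient of $\delta_jE_j^{(k)}/N$ in $e_{k+2}$ is at most $2\sum_{l=j}^{k+2}a_l\le2^{k-j+4}a_j$. Also $\delta_j\sqrt d/N\le\sqrt{\nu/a_j}$ and $a_j\le2^{k-j}a_k$. By Lemma 2 and Minkowski's inequality,

$$
\big(\mathbb E\|e_{k+2}\|^2\big)^{1/2}\le16\rho_k\sqrt{\nu a_k}\,\sum_{n\ge0}\big(2\sqrt2/4\big)^n .
$$

The same argument applies to $e'$. ∎

## Appendix B: Proof of Theorem 1

Define

$$
\phi(\theta)=\frac{F(\theta)-F(\theta^*)}\mu-\frac12\|\theta-\theta^*\|^2 .
$$

This function is convex, $\kappa$-smooth and nonnegative, and $\phi(\theta^*)=0$. Put

$$
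\gamma_k=\nabla\phi(\theta_k),\qquad \Delta_k=\gamma_k-\gamma_{k-1},\qquad \zeta_k=v_k-\theta^*+\gamma_k,\qquad Z_k=W_k-A_k\theta^*,
$$

with $W_{k_0-1}=0$. Then $Z_k=Z_{k-1}+a_k(\zeta_k-\gamma_k)$ for $k\ge k_0$.

Let $\mathcal F_k$ be generated by the oracle responses and roundings of stages up to $k$, and by the noises, erasures and coefficients of messages up to $k$. By (3), $\theta_k$ is $\mathcal F_{k-2}$-measurable.

Parity slots always meet the power constraint. The analog slots of message $k$ meet it if

$$
\mathbb E\|\rho_kq_{i,k}\|^2\le d\quad\text{for all }i. \tag{$P_k$}
$$

All scalings are deterministic, so the iterates are well defined and square integrable whether or not $(P_k)$ holds. Steps 1–3 derive consequences of these conditions, and Step 4 proves them by induction.

**Step 1: Noise of one stage.** Let $m_k=\frac1N\sum_i\delta_kq_{i,k}$. Then

$$
v_k=\frac1N\sum_ic_{i,k-1}+\frac{\chi_k}{1-p_k}m_k,\qquad \theta_k-\frac{\nabla F(\theta_k)}\mu=\theta^*-\gamma_k .
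$$

Hence $\zeta_k$ is the sum of the averaged sampling error, the averaged rounding error, and $\big(\frac{\chi_k}{1-p_k}-1\big)m_k$. Each is centered given $\mathcal F_{k-1}$ and the randomness behind the preceding ones. In particular, $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0$.

Under $(P_k)$, the three second moments are at most $\nu/n_k$, $d\delta_k^2/(4N)$ and $\frac{p_k}{1-p_k}d\delta_k^2/\rho_k^2$. Using $a_k\le n_k$ and $p_k\le\rho_k^2/N$, we get

$$
\mathbb E\|\zeta_k\|^2\le\frac\nu{a_k}(1+2\rho_k). \tag{9}
$$

If message $k$ is not lost, $c_{i,k}-v_{i,k}$ is a rounding error. Otherwise it equals $c_{i,k-1}-v_{i,k}$, whose second moment is at most $\delta_k^2\mathbb E\|q_{i,k}\|^2$ by Jensen's inequality. Thus $(P_k)$ also gives

$$
\mathbb E\|c_{i,k}-v_{i,k}\|^2\le d\delta_k^2\Big(\frac14+\frac{p_k}{\rho_k^2}\Big)\le\frac{N\nu}{a_k}. \tag{10}
$$

**Step 2: A potential bound with unit constant.** Let $\Phi_k=\mathbb E\|Z_k\|^2+2B_k\mathbb E\phi(\theta_k)$. We claim that if $(P_j)$ holds for all $j\le k$, then

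$$
\Phi_k\le\nu A_k+C\nu\min\{A_k,A_0\}. \tag{11}
$$

For $k\in\{k_0,k_0+1\}$ we have $\theta_k=0$, $\|\gamma_k\|\le2D$ and $\phi(0)\le2D^2$. By (9) and the choice of $k_0$, $\Phi_k\lesssim A_k^2D^2+\nu A_k\lesssim\nu A_k$. Since $k\le0$, this gives (11).

Let $k\ge k_0+2$. By (3),

$$
A_k(u_k-\theta^*)=Z_{k-2}+\bar a_k(\zeta_{k-2}-\gamma_{k-2})+e_k. \tag{12}
$$

With $\omega_k=a_k\Delta_k+\bar a_k\Delta_{k-1}+e_k$, this rearranges to

$$
Z_{k-1}=A_k(u_k-\theta^*)+a_k\gamma_k-\omega_k+a_{k-1}\zeta_{k-1}-\bar a_k\zeta_{k-2}.
$$

Measurability gives $\mathbb E\langle\zeta_{k-1},\gamma_k\rangle=\mathbb E\langle\zeta_{k-2},\gamma_{k-1}\rangle=0$. Expanding $\|Z_k\|^2$ and substituting for $Z_{k-1}$ in the cross term yields

$$
\begin{aligned}
\mathbb E\|Z_k\|^2-\mathbb E\|Z_{k-1}\|^2={}&a_k^2\mathbb E\|\zeta_k\|^2-2a_kA_k\mathbb E\langle u_k-\theta^*,\gamma_k\rangle\\
&+\mathbb E\big[2a_k\langle\omega_k,\gamma_k\rangle-a_k^2\|\gamma_k\|^2\big]+2a_k\bar a_k\mathbb E\langle\zeta_{k-2},\Delta_k\rangle .
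\end{aligned} \tag{13}
$$

We bound the last three terms. By (3), $a_kA_k(u_k-\theta_k)=B_{k-1}(\theta_k-\theta_{k-1})$. Convexity and smoothness give

$$
\langle\theta_k-\theta^*,\gamma_k\rangle\ge\phi(\theta_k),\qquad \langle\theta_k-\theta_{k-1},\gamma_k\rangle\ge\phi(\theta_k)-\phi(\theta_{k-1})+\frac{\|\Delta_k\|^2}{2\kappa}.
$$

Therefore

$$
2a_kA_k\langle u_k-\theta^*,\gamma_k\rangle\ge2B_k\phi(\theta_k)-2B_{k-1}\phi(\theta_{k-1})+\frac{B_{k-1}}\kappa\|\Delta_k\|^2 .
$$

The bracket in (13) is at most

$$
\|\omega_k\|^2\le3a_k^2\|\Delta_k\|^2+3\bar a_k^2\|\Delta_{k-1}\|^2+3\|e_k\|^2 .
$$

By Young's inequality, (6) and (9), the last term of (13) is at most

$$
\frac{B_{k-1}}{2\kappa}\mathbb E\|\Delta_k\|^2+\frac{2\kappa a_k^2\bar a_k^2}{B_{k-1}}\mathbb E\|\zeta_{k-2}\|^2\le\frac{B_{k-1}}{2\kappa}\mathbb E\|\Delta_k\|^2+C\nu\frac{\kappa a_k^3}{A_k^2}.
$$

Insert these bounds in (13) and sum over the stages from $k_0+2$ to $k$. We have $\Delta_{k_0+1}=0$. For $j\ge k_0+2$, the total coefficient of $\mathbb E\|\Delta_j\|^2$ is at most

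$$
3a_j^2+3(3a_j)^2-\frac{B_{j-1}}{2\kappa}\le A_{j-1}^2\Big(\frac{480}{T^2}-\frac1{4\kappa}\Big)\le0 .
$$

Using (9) and Lemma 3, we obtain

$$
\Phi_k\le\Phi_{k_0+1}+\nu A_k+C\nu\sum_{j\le k}\Big(a_j\rho_j+\frac{\kappa a_j^3}{A_j^2}\Big).
$$

Now (7) proves (11).

**Step 3: The query points.** Suppose $(P_j)$ holds for all $j\le k-2$. In (12) we may write $\zeta_{k-2}-\gamma_{k-2}=(Z_{k-2}-Z_{k-3})/a_{k-2}$. Then (6), (11), Lemma 3 and $\|Z_{k_0-1}\|^2\le\nu A_{k_0-1}$ give

$$
\mathbb E\|u_j-\theta^*\|^2\lesssim\nu/A_j\qquad(k_0+2\le j\le k).
$$

The same bound holds for $j\le k_0+1$, because there $D^2\le2\nu/A_j$. Since $\theta_k=B_k^{-1}\sum_{j\le k}a_jA_ju_j$, Jensen's inequality gives

$$
\mathbb E\|\theta_k-\theta^*\|^2\lesssim\frac{\nu A_k}{B_k}\lesssim\frac\nu{A_k}. \tag{14}
$$

**Step 4: The power constraint.** Assume $(P_j)$ for all $j<k$. We claim that

$$
\mathbb E\|v_{i,k}-c_{i,k-1}\|^2\lesssim\frac{\kappa^2N\nu}{a_k}. \tag{15}
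$$

For $k=k_0$, the left side is at most $D^2+N\nu/n_{k_0}$, and $D^2\le\nu/A_{k_0}$.

For $k>k_0$, split the difference at $v_{i,k-1}$. The map $\theta\mapsto\theta-\nabla f_i(\theta)/\mu$ is $\kappa$-Lipschitz, and the sampling variance of $v_{i,j}$ is at most $N\nu/n_j$. Hence (14), at stages $k$ and $k-1$, bounds $v_{i,k}-v_{i,k-1}$ as required. The remaining difference is bounded by (10).

Adding the rounding variance to (15) gives $\mathbb E\|\rho_kq_{i,k}\|^2\le C\kappa^2\rho_kd$. Choose $C_0$ so that $4^{\ell_0}\ge C\kappa^2$. Then $(P_k)$ holds, and the induction is complete.

**Step 5: The outputs.** The vector $Z_J$ does not depend on the second copy's noises or coefficients. By Lemma 2, given the erasure pattern, $e'$ is centered and independent of $Z_J$. Thus (11) and Lemma 3 give

$$
\mathbb E\|\hat\theta-\theta^*\|^2=\frac{\mathbb E\|Z_J\|^2+\mathbb E\|e'\|^2}{A_J^2}\le\frac{\nu(A_J+CA_0)}{A_J^2}\le\frac\nu{A_J-CA_0},
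$$

provided $A_J>CA_0$. By (11) and (14),

$$
\mathbb EF(\theta_J)-F(\theta^*)=\mu\,\mathbb E\Big[\phi(\theta_J)+\tfrac12\|\theta_J-\theta^*\|^2\Big]\lesssim\frac{\mu\nu}{A_J}.
$$

Finally, the schedule gives

$$
A_J\ge\lfloor R/L\rfloor-32\ell_0(|k_0|+3),\qquad |k_0|\le1+T\log\big(1+A_0D^2/\nu\big).
$$

Here $A_0\lesssim\sqrt\kappa\log(2\kappa)\lesssim\kappa$ and $D^2/\nu=LNKM^2/\sigma^2$. If the constant in $\tau$ is large enough, then for $R>\tau$ the schedule exists and $L(A_J-CA_0)\ge R-\tau$. Substituting the value of $\nu$ proves (4). ∎

## Appendix C: Proof of Theorem 2

We use the van Trees inequality [21] in the following form. Let $t$ have density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, and let the data come from a regular family with Fisher information $I(t)$. Then every estimator satisfies

$$
\mathbb E(\hat t-t)^2\ge\big(\mathbb EI(t)+\pi^2/\delta^2\big)^{-1}. \tag{16}
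$$

Our data consist of all oracle responses, random seeds and channel noises, which together determine the server's output. Each response below is Gaussian given the past, with a mean affine in $t$. The scores of successive responses are martingale differences, so their Fisher informations add.

*Part (a).* Let $f_i(\theta)=\frac\mu2\|\theta-(t,0,\dots,0)\|^2$ with $|t|\le D$. The oracle adds $\mathcal N(0,\sigma^2)$ noise to the first coordinate. Then $I(t)=NKR\mu^2/\sigma^2$, and (16) with $\delta=D$ gives the claim.

*Part (b).* We build objectives whose gradients reveal the fine position of $\theta^*$ only near $\theta^*$. The coarse position enters only the objective of user 1.

**Construction.** Let $\delta=\pi\sigma/(\mu\sqrt{dNK})$. For each coordinate $c$, draw $U_c$ uniformly from $\{1,\dots,H\}$, and draw $t_{c,1},\dots,t_{c,H}$ from the density above. All these variables are independent. Set $t_{c,m}=0$ for other integers $m$.

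Let $\psi_c$ equal $2m\delta-t_{c,m}$ on $[(6m-1)\delta,(6m+1)\delta]$ for each $m\in\mathbb Z$, and interpolate linearly in between. Each gap has length $4\delta$ and a rise in $[0,4\delta]$, so the slopes of $\psi_c$ lie in $[0,1]$. Define $f_i$ by

$$
\partial_cf_i(\theta)=\mu\big(\theta_c+\psi_c(\theta_c)-8N\delta U_c\mathbf 1\{i=1\}\big).
$$

The oracle adds $\mathcal N(0,\sigma^2I_d/d)$ noise. AS1 holds because $\kappa\ge2$, and AS3 holds because $8\mu N\delta H\sqrt d\le M$. The minimizer of $F$ is

$$
\theta_c^*=6\delta U_c+t_{c,U_c}.
$$

**Only nearby queries are informative.** Say that a query $\theta$ *hits* coordinate $c$ if $|\theta_c-6\delta U_c|<5\delta$. The derivative of its mean response with respect to $t_{c,U_c}$ has magnitude at most $\mu$, and is zero without a hit.

Let $\lambda_c$ be the expected number of hits of coordinate $c$, and let $\bar\lambda=\frac1d\sum_c\lambda_c$. Apply (16) conditionally on $U$ and on all $t$'s other than $t_{c,U_c}$. Averaging with Jensen's inequality gives

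$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge\sum_c\Big(\frac{\mu^2d\lambda_c}{\sigma^2}+\frac{\pi^2}{\delta^2}\Big)^{-1}\ge\frac{\sigma^2}{\mu^2(\bar\lambda+NK)}. \tag{17}
$$

**Early queries often miss.** Let $\Omega$ collect all $t_{c,m}$, oracle noises and random seeds. It is independent of $U$. Given $\Omega$ and $y^1,\dots,y^{r-1}$, the round-$r$ queries and inputs of users $2,\dots,N$ are determined. The Gaussian maximum-entropy bound and the power constraint of user 1 give

$$
I(U;y^r\mid\Omega,y^1,\dots,y^{r-1})\le\frac d2\log(1+s).
$$

Let $\theta$ be a round-$r$ query of a user $i\ge2$. Independence of the $U_c$ and data processing imply

$$
\sum_cI(U_c;\theta)\le I(U;\theta)\le\frac{(r-1)d}2\log(1+s).
$$

A fixed query hits coordinate $c$ for at most two values of $U_c$. Fano's inequality for lists therefore gives

$$
I(U_c;\theta)\ge\Pr(\theta\text{ hits }c)\log(H/2)-\log2 .
$$

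Put $r_0=\log(H/2)/(2\log(1+s))=4(\tau_1+1)$. Since $H\ge32$, the hit probability averaged over $c$ is at most $\frac14+\frac14$ whenever $r-1\le r_0$. For $R\ge r_0$ there are at least $r_0$ such rounds, so

$$
\bar\lambda\le NKR-\tfrac12(N-1)Kr_0\le NK(R-r_0/4).
$$

Substituting in (17) bounds the Bayes risk, and hence the minimax risk. ∎

## Appendix D: Proof of Theorem 3

A single machine can simulate any protocol on identical users, so $\mathcal L(R)\ge\mathcal L_0(NKR)$. Let $c^*=\liminf_nn\mathcal L_0(n)$. This number is finite by Theorem 1, and it is at least $\sigma^2/(2\mu)$ by the proof of Theorem 2(a). It suffices to show that

$$
\limsup_{R\to\infty}NKR\,\mathcal L(R)\le c^*. \tag{18}
$$

Fix $\eta\in(0,1/5)$. For arbitrarily large $n$, there is an $n$-query algorithm $\mathcal A$ with worst-case loss at most $(c^*+\eta)/n$. Fix such an $n$. We may assume that the output of $\mathcal A$ has norm at most $2D$, since by strong convexity any point of larger norm is worse than the origin.

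We will run $\mathcal A$ on a rescaled objective, answering each query with a large batch. Set

$$
m=\lfloor(1-4\eta)R/n\rfloor,\qquad \Gamma=\frac{NKm}{1+\eta},\qquad \mathcal G=\sigma\sqrt{\eta/d}\;\mathbb Z^d .
$$

**Bounded queries.** There is a radius $Y$, independent of $R$, with the following property. On every admissible instance whose oracle takes values in $\mathcal G$, all queries of $\mathcal A$ have norm at most $Y$ with probability at least $1-n^{-2}$.

This follows by induction on the number of queries. If the first $j$ queries are bounded, then AS1–AS3 and Chebyshev's inequality confine their answers to a fixed finite subset of $\mathcal G$, with probability as close to one as desired. On this event, query $j+1$ is one of finitely many random vectors that depend only on the seed of $\mathcal A$. These have a common bound with probability as close to one as desired.

**Warm start.** Run PAAF three times independently, for $\lfloor\eta R\rfloor$ rounds each. Following the robust selection idea of [22], let $\tilde\theta$ be a member of the closest pair among the three outputs $\hat\theta$. If two outputs are within $t$ of $\theta^*$, then $\|\tilde\theta-\theta^*\|\le3t$.

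Put $X=\sqrt\Gamma\|\tilde\theta-\theta^*\|$. For large $R$, Theorem 1 and Markov's inequality give

$$
\Pr(X>x)\le3\Big(\frac{18\sigma^2}{\mu^2\eta nx^2}\Big)^2\qquad(x>0).
$$

Integrating the tail,

$$
\mathbb E\big[(X+2D)^2\,\mathbf 1\{X>M/\beta\}\big]\le\frac{C'}{(\eta n)^2}, \tag{19}
$$

where $C'$ depends only on $\mu,\beta,\sigma,M$.

**Simulation.** The function $\tilde F(\xi)=\Gamma F(\tilde\theta+\xi/\sqrt\Gamma)$ satisfies AS1, and it satisfies AS3 when $X\le M/\beta$. The server runs $\mathcal A$ on $\tilde F$. It stops with output $\xi=0$ if a query has norm above $Y$.

To answer a query $\xi$, each user averages $Km$ gradients at $\tilde\theta+\xi/\sqrt\Gamma$. It multiplies the average by $R$ and rounds without bias to $q_i\in\mathbb Z^d$. The users send these vectors as a single message of the code in Section III-A, at level $\ell=\lceil\log_2R\rceil$.

Here $\rho\le R^{-2}$ and $\mathbb E\|q_i\|^2=O(R^2)$ uniformly over instances, so the power constraint holds for large $R$. All transmissions take $O(nL\log R)\le\eta R$ rounds, so the protocol fits into $R$ rounds.

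The server divides the decoded sum by $NR(1-p')$, where $p'\le\rho^2$ is the loss probability. It multiplies the result by $\sqrt\Gamma$ and rounds without bias to $\mathcal G$. By Lemma 2, this answer is unbiased for $\nabla\tilde F(\xi)$. When $X\le M/\beta$ and $\|\xi\|\le Y$, its variance is at most

$$
\frac{\sigma^2}{1+\eta}+O(1/R)+\frac{\eta\sigma^2}4\le\sigma^2
$$

for large $R$. Extend this oracle to $\|\xi\|>Y$ by rounding exact gradients without bias to $\mathcal G$. Given a warm start with $X\le M/\beta$, the result is an admissible oracle for $\mathcal A$.

The protocol returns $\theta^{\rm out}=\tilde\theta+\xi/\sqrt\Gamma$, where $\xi$ is the output of the simulation. If $X\le M/\beta$, stopping early has probability at most $n^{-2}$ and costs at most $M^2/(2\mu)$ in $\tilde F$. If $X>M/\beta$, the excess of $\tilde F$ is at most $\frac\beta2(X+2D)^2$. With (19),

$$
\Gamma\,\big(\mathbb EF(\theta^{\rm out})-F(\theta^*)\big)\le\frac{c^*+\eta}n+\frac{M^2}{2\mu n^2}+\frac{\beta C'}{2\eta^2n^2}.
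$$

As $R\to\infty$, $NKR/\Gamma\to n(1+\eta)/(1-4\eta)$. Letting $R\to\infty$, then $n\to\infty$ along the chosen sequence, and then $\eta\to0$ proves (18). ∎

## Appendix E: Proof of Theorem 4

Theorem 2(a) and the inequality $\mathcal L(R)\ge\mathcal L_0(NKR)$ hold for any such channel. The upper bounds use the channel only through slots, so it suffices to build one. Put

$$
\lambda=\frac SN,\qquad m=\Big\lceil4\log(32N^2)+\frac{768}{s\,h_{\min}^2}\Big\rceil,\qquad L=\Big\lceil\frac{2m}\lambda\Big\rceil .
$$

Within a slot, user $i$ transmits

$$
\sqrt{\frac P{\lambda d}}\;\frac{h_{\min}}{\tilde h_i^r}\;b_i
$$

in the first $m$ rounds in which it belongs to $\mathcal S^r$, and is otherwise silent. In any given round it transmits with probability at most $\lambda$, independently of $b_i$. Hence the power constraint holds.

The server declares an erasure if some user had fewer than $m$ such rounds. By the Chernoff and union bounds, this has probability at most $Ne^{-L\lambda/8}\le Ne^{-m/4}\le1/(32N)$.

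Otherwise the server adds all $L$ outputs and divides by $mh_{\min}\sqrt{P/(\lambda d)}$. The result is $\sum_ib_i$ plus Gaussian noise that is independent of the fading. Its variance per coordinate is

$$
\frac{L\lambda}{m^2s\,h_{\min}^2}\le\frac3{m\,s\,h_{\min}^2}\le\frac1{256}.
$$

Adding independent Gaussian noise gives (2). ∎
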